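\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\Real}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\av}[1]{\langle #1\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Ent}{Ent}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{Worst-case overshoot of discrete-time neutrally stable linear systems under partial-state coupling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An output feedback law due to Tuna synchronizes identical neutrally stable, detectable linear systems on every fixed connected network. It is asked here how far the systems can stray before they synchronize. Consider systems with an orthogonal system matrix, of any dimension, and the greatest factor by which the largest individual state norm can grow under that law. The square of this factor is shown to be given exactly by semidefinite programs in the network matrix alone. The supremum of the factor is $2p-1$ over all connected networks of $p$ nodes, $\sqrt p$ over balanced ones, and of order $\ln p$ over symmetric ones. Halving the gain changes neither the first value nor the last order. It lowers the balanced value to $p^{1/4}$, up to a factor of order $(\ln p)^{3/2}$. The upper bounds extend to all neutrally stable detectable systems and to the dual problem, with a constant that does not depend on the network.
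\end{abstract}

\section{Introduction}

Synchronization is a statement about the limit of infinite time. Vehicles in a formation or oscillators in a circuit must first survive a transient, during which they may collide or saturate. For the simplest dynamics this causes no concern. Integrators running the agreement algorithm \cite{tba} replace their states by averages, so they never leave the convex hull of the initial states. That guarantee is lost when only part of the state is measured, because a system then averages some of its coordinates and keeps the others.

One line of research looks for feedback laws that work on every network. Tuna constructed a static law of this kind for neutrally stable detectable systems, in discrete time \cite{tuna} and in continuous time \cite{tunact}. Time-varying systems \cite{tunatv} and dynamic controllers \cite{ss,ldc} were treated later. These works concern convergence, and the transient bounds that can be read from them depend on the weights of the network. For instance, the usual Lyapunov function, a sum of squared norms weighted by the stationary distribution $r$, bounds the growth of an individual state by $(\min_j r_j)^{-1/2}$. This is $\sqrt p$ on a symmetric network of $p$ nodes. On a directed network it can be arbitrarily large even for $p=2$.

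A second line studies the transient itself. There are asymptotic descriptions for oscillator chains \cite{cv}, analyses of the role of Jordan blocks of the coupling matrix \cite{nm,dep}, special designs for double integrators with size-independent bounds in the maximum norm \cite{ht}, and upper bounds on peaks by linear matrix inequalities \cite{aps}. In these works the individual dynamics are given.

This paper starts from a feature of the proof in \cite{tuna}. There, for an orthogonal system matrix, the solution is expanded in powers of the network matrix $\Lambda$, and the coefficients have norm at most one \emph{whatever the system is}. So each network has a finite worst-case overshoot $\kappa(\Lambda)$, taken over all such systems of all dimensions. We determine this number by semidefinite programming and show that quadratic Lyapunov functions bound it without loss. We then find how large it can be on connected networks of $p$ nodes:
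\begin{center}
\begin{tabular}{lcc}
\hline
networks & gain of \cite{tuna} & half that gain\\
\hline
all & $2p-1$ & $2p-1$\\
balanced & $\sqrt p$ & $p^{1/4+o(1)}$\\
symmetric & $\Theta(\ln p)$ & $\Theta(\ln p)$\\
\hline
\end{tabular}
\end{center}
The entries are suprema over the network and the system. The systems that approach them depend on the network and may have large dimension. To our knowledge neither the formula for $\kappa(\Lambda)$ nor these rates were known.

Several ingredients come from elsewhere. The construction that turns a feasible point of the program into a system adapts the catalyst of Belovs and Yolcu \cite{by} from quantum query complexity. The Lyapunov form of the answer is in the spirit of Paulsen's similarity theorem \cite{paulsen}. The upper bound $2p-1$ uses the argument by which Boyd and Doyle compared peak and RMS gains \cite{bd}. Bounds of order $p$ for bounded analytic functions of power-bounded matrices are known \cite{nikolski}; see \cite{srw} for related estimates on Markov chains.

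The symmetric case is related to multiplier theorems for symmetric Markov semigroups, applied in $L^q$ with $q\approx\ln p$. Stein's theorem \cite{stein} needs, in our terms, bounded partial sums, which are not available here. The theorem of Carbonaro and Dragi\v{c}evi\'c \cite{cd} carries the factor $q^{9/4}\ln q$. We reach the sharp order by combining a bilinear heat-flow argument, like theirs, with entropy increments, used as in \cite{bdky}. The exponent $1/4$ rests on a maximum principle for resolvents, suggested by the fact that a Markov chain with few states is a poor clock \cite{as}.

Sections~\ref{sec:not} and \ref{sec:prob} fix notation and pose the problem. Section~\ref{sec:pre} derives the formula for $\kappa(\Lambda)$. Section~\ref{sec:est} proves the two harder upper bounds, and Section~\ref{sec:main} contains the main theorem. The dual problem is treated in Section~\ref{sec:dual}.

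\section{Notation and definitions}\label{sec:not}

We write $|\cdot|$ for the Euclidean norm and its induced matrix norm, and $|\cdot|_F$ for the Frobenius norm. If $v$ has $p$ rows, $v_j$ is its $j$th row and $\|v\|:=\max_j|v_j|$. The standard basis vectors are $e_j$, the vector of ones is $\one$, and $\ii$ is the imaginary unit. The semidefinite order is $\preceq$. By $x\lesssim y$ we mean $x\le cy$ for an absolute constant $c$. Throughout, $p\ge2$.

As in \cite{tuna}, $\Lambda=[\lambda_{ij}]\in\Real^{p\times p}$ is \emph{connected} if its entries are nonnegative, its diagonal is positive, its rows sum to one, and some node can be reached from every node along arcs $(i,j)$ with $\lambda_{ij}>0$. Then $\|\Lambda v\|\le\|v\|$, all eigenvalues other than a simple one at $1$ lie in the open unit disc, and $\Lambda^k\to\one r^T$ for a probability vector $r$.

A connected $\Lambda$ is \emph{balanced} if its columns also sum to one. In that case $r=\one/p$ and $|\Lambda|\le1$. It is \emph{reversible} if all $r_j>0$ and $r_i\lambda_{ij}=r_j\lambda_{ji}$ for all $i,j$. A symmetric connected $\Lambda$ is both. For $\varepsilon\in(0,1]$ we put $\Lambda_\varepsilon:=(1-\varepsilon)I+\varepsilon\Lambda$.

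A matrix $A$ is \emph{neutrally stable} if its powers are bounded. The pair $(C,A)$ is \emph{detectable} if $A^kx\to0$ whenever $CA^kx=0$ for all $k\ge0$.

\section{Problem statement}\label{sec:prob}

\subsection{Systems under study}

We study the array
\begin{equation}\label{eq:sys}
x_i^+=Ax_i+\varepsilon LC\sum_{j=1}^p\lambda_{ij}(x_j-x_i),\qquad i=1,\dots,p,
\end{equation}
where $\Lambda$ is connected, $L$ is the gain given by \cite[Algorithm~1]{tuna}, and $\varepsilon\in(0,1]$. Scaling the gain by $\varepsilon$ is the same as replacing $\Lambda$ by $\Lambda_\varepsilon$.

\subsection{Assumptions made}

We take $A$ neutrally stable and $(C,A)$ detectable. The proof of \cite[Theorem~2]{tuna} gives a change of coordinates, independent of $\Lambda$, under which
\begin{equation}\label{eq:blocks}
A\ \text{becomes}\ \begin{bmatrix}Q&0\\0&A_s\end{bmatrix},\qquad
LC\ \text{becomes}\ \begin{bmatrix}QH^TH&M\\0&0\end{bmatrix}.
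\end{equation}
Here $A_s$ has all its eigenvalues in the open unit disc, and $Q\in\Real^{n\times n}$, $H\in\Real^{m\times n}$ satisfy
\begin{center}
\textbf{(B)}\quad $Q$ is orthogonal, $HH^T=I_m$, and $(H,Q)$ is observable.
\end{center}
The essential part of \eqref{eq:sys}, for $\varepsilon=1$, is therefore
\begin{equation}\label{eq:core}
\xi_i^+=Q\xi_i+QH^TH\sum_{j=1}^p\lambda_{ij}(\xi_j-\xi_i).
\end{equation}
Every pair satisfying (B) occurs: for $A=Q$ and $C=H$ the algorithm can return $L=QH^T$.

\subsection{Objectives}

The \emph{overshoot} of a connected $\Lambda$ is
\[
\kappa(\Lambda):=\sup|\xi_i(k)|,
\]
where the supremum runs over $i$, $k$, all dimensions $n,m$, all pairs satisfying (B), and all solutions of \eqref{eq:core} with $\max_j|\xi_j(0)|\le1$. Uncoupled systems keep their norms, so any excess of $\kappa$ over $1$ is caused by the coupling. The solutions synchronize to $Q^k\sum_jr_j\xi_j(0)$, which has norm at most one. Hence the worst synchronization error differs from $\kappa(\Lambda)$ by at most one.

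Our first objective is to \emph{compute $\kappa(\Lambda)$}. The second is to \emph{find how large it can be on networks of $p$ nodes, and whether a smaller gain helps}.

\section{A preliminary result}\label{sec:pre}

Let $\Xi\in\Real^{p\times n}$ have rows $\xi_j^T$, and put $P:=H^TH$ and $V:=I-P$. These are complementary orthogonal projections, and \eqref{eq:core} reads
\begin{equation}\label{eq:Xi}
\Xi^+=(\Xi V+\Lambda\Xi P)Q^T.
\end{equation}
Call a triple $(G,Y,Z)$ of positive semidefinite $p\times p$ matrices \emph{admissible} if
\begin{equation}\label{eq:adm}
Z+Y=G+\Lambda Y\Lambda^T\qquad\text{and}\qquad G_{jj}\le1\ \text{ for all } j.
\end{equation}

\begin{lemma}\label{lem:factor}
Let $(G,Y,Z)$ be admissible. Then there are $\hat G,\hat Z\in\Real^{p\times p}$, $\hat Y\in\Real^{p\times(p-1)}$ and an orthogonal $U$ such that $\hat G\hat G^T=G$, $\hat Z\hat Z^T=Z$ and
\begin{equation}\label{eq:U}
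[\hat Y\ \ \hat Z]=[\Lambda\hat Y\ \ \hat G]\,U.
\end{equation}
Moreover, $Z_{ii}\le(2p-1)^2$ for all $i$.
\end{lemma}

\begin{proof}
Since $\Lambda\one=\one$, subtracting $t\one\one^T$ from $Y$ does not affect the equation in \eqref{eq:adm}. Take the largest $t$ that keeps $Y$ positive semidefinite. The new $Y$ is singular, so $Y=\hat Y\hat Y^T$ with $p-1$ columns. Let $\hat G$ and $\hat Z$ be square roots of $G$ and $Z$. By \eqref{eq:adm}, the rows of $[\hat Y\ \hat Z]$ and of $[\Lambda\hat Y\ \hat G]$ have the same Gram matrix, so $U$ exists.

Write $U=\left[\begin{smallmatrix}a&b\\c&d\end{smallmatrix}\right]$ with $a$ of size $p-1$. Then $\hat Y=\Lambda\hat Ya+\hat Gc$ and $\hat Z=\Lambda\hat Yb+\hat Gd$. Substituting the first equation repeatedly into the second gives
\[
\hat Z=\hat Gd+\sum_{\ell<N}\Lambda^{\ell+1}\hat G\,ca^\ell b+\Lambda^{N+1}\hat Ya^Nb.
\]
The identities $bb^T=I-aa^T$ and $c^Tc=I-a^Ta$ telescope to
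\[
\sum_{\ell\ge0}|a^\ell b|_F^2\le p-1,\qquad \sum_{\ell\ge0}|ca^\ell|_F^2\le p-1.
\]
In particular the remainder tends to zero. Since $\|\Lambda^\ell\hat G\|\le1$, separating even and odd $\ell$ and using Cauchy--Schwarz yields
\[
\|\hat Z\|\le1+\sum_{s\ge0}\bigl(|ca^s|+|ca^{s+1}|\bigr)|a^sb|\le1+2(p-1).\qedhere
\]
\end{proof}

The next theorem meets the first objective.

\begin{theorem}\label{thm:sdp}
For every connected $\Lambda$,
\begin{align}
\kappa(\Lambda)^2&=\max_i\ \sup\{Z_{ii}:(G,Y,Z)\text{ admissible}\}\label{eq:primal}\\
&=\max_i\ \min\{\tr D:\ e_ie_i^T\preceq X\preceq D,\ \Lambda^TX\Lambda\preceq X,\ D\text{ diagonal}\}.\label{eq:dual}
\end{align}
The value of $\kappa(\Lambda)$ does not change if only systems with $m=p-1$ outputs are allowed. Nor does it change if observability is dropped and $Q,H$, common to all the systems, are allowed to vary with time.
\end{theorem}

\begin{proof}
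Take a solution with $\|\Xi(0)\|\le1$, where $Q$ and $H$ may vary with time. Put $Y_k:=\Xi(k)P\,\Xi(k)^T\succeq0$. Since $VP=0$, \eqref{eq:Xi} gives
\[
\Xi(k+1)\Xi(k+1)^T=\Xi(k)\Xi(k)^T-Y_k+\Lambda Y_k\Lambda^T.
\]
So $\bigl(\Xi(0)\Xi(0)^T,\ \sum_{s<k}Y_s,\ \Xi(k)\Xi(k)^T\bigr)$ is admissible. This proves ``$\le$'' in \eqref{eq:primal}.

Conversely, take an admissible triple, the matrices of Lemma~\ref{lem:factor}, and an integer $N\ge1$. Let a state be a row $[\alpha\ \beta_1\ \cdots\ \beta_N]$, where $\alpha$ has length $p-1$ and each $\beta_s$ has length $p$. Let $H$ extract $\alpha$, and define an orthogonal $Q$ by
\[
[\alpha\ \beta_1\ \cdots\ \beta_N]\,Q^T=[\alpha'\ \beta_2\ \cdots\ \beta_N\ \beta'],\qquad [\alpha'\ \beta']:=[\alpha\ \beta_1]\,U.
\]
Start from $\Xi(0)=N^{-1/2}[\hat Y\ \hat G\ \cdots\ \hat G]$. By \eqref{eq:Xi} and \eqref{eq:U}, each step restores the block $\hat Y$ and turns one copy of $\hat G$ into $\hat Z$. Thus $\Xi(N)=N^{-1/2}[\hat Y\ \hat Z\ \cdots\ \hat Z]$, and
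\[
\|\Xi(0)\|^2\le1+\|\hat Y\|^2/N,\qquad|\xi_i(N)|^2\ge Z_{ii}.
\]

The pair $(H,Q)$ need not be observable. However, the first row of $H$ is $e_1^T$, and $\det[e_1\ Q^Te_1\ \cdots\ (Q^T)^{n-1}e_1]$ is a real analytic function on the orthogonal group. It is nonzero at signed cyclic shifts, which occur in both components of the group. So observable pairs are dense. As $\Xi(N)$ depends continuously on $Q$, we get $\kappa(\Lambda)^2\ge Z_{ii}/(1+\|\hat Y\|^2/N)$. Letting $N\to\infty$ proves \eqref{eq:primal} and the last two assertions.

Finally, the Lagrangian of the $i$th program in \eqref{eq:primal} is
\[
Z_{ii}+\tr\bigl(X(G+\Lambda Y\Lambda^T-Y-Z)\bigr)+\sum_jD_{jj}(1-G_{jj}),
\]
so its dual is the $i$th program in \eqref{eq:dual}. The former is strictly feasible (take $G=I/2$, $Y=I/4$), and it is bounded by Lemma~\ref{lem:factor}. A strictly feasible semidefinite program with finite value has no duality gap, and its dual optimum is attained \cite{vb}.
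\end{proof}

The matrix $X$ in \eqref{eq:dual} gives a Lyapunov function $\tr(\Xi^TX\Xi)$ that serves all systems at once. We also need a link between $\kappa$ and functions of $\Lambda$. A \emph{test pair} consists of $v\in\Real^{p\times n}$ with $\|v\|\le1$ and a polynomial $f(z)=\sum_\ell f_\ell z^\ell$, with $f_\ell\in\Real^n$, such that $|f(z)|\le1$ for $|z|=1$.

\begin{lemma}\label{lem:fun}
Let $\Lambda$ be connected.
\begin{enumerate}
\item[(i)] If a real rational function $f$ satisfies $|f|\le1$ on the closed unit disc, and $v\in\Real^p$ satisfies $\|v\|\le1$, then $\|f(\Lambda)v\|\le\kappa(\Lambda)$.
\item[(ii)] $\kappa(\Lambda)\le\sup\|\sum_\ell\Lambda^\ell vf_\ell\|$, where the supremum is over all test pairs.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $X,D$ be optimal for the index $i$ in \eqref{eq:dual}. Then $\Lambda$ induces a contraction on $\mathbb C^p/\ker X$ with the norm $|x|_X=(x^*Xx)^{1/2}$. By von Neumann's inequality \cite{vn}, so does $f(\Lambda)$. Hence
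\[
|(f(\Lambda)v)_i|^2\le|f(\Lambda)v|_X^2\le|v|_X^2\le\tr D\le\kappa(\Lambda)^2.
\]
(ii) By \eqref{eq:Xi}, $\Xi(k)=\sum_\ell\Lambda^\ell\Xi(0)F_\ell$, where $\sum_\ell F_\ell z^\ell=((V+zP)Q^T)^k$. This is the expansion used in \cite{tuna}. The polynomial is unitary for $|z|=1$. So for every unit vector $u\in\Real^n$, the choice $v=\Xi(0)$, $f_\ell=F_\ell u$ is a test pair, and $\sum_\ell\Lambda^\ell vf_\ell=\Xi(k)u$.
\end{proof}

\section{Two estimates}\label{sec:est}

\subsection{Reversible networks}

\begin{lemma}\label{lem:rev}
If $\Lambda$ is connected and reversible, then $\kappa(\Lambda)\le4+64\ln(1/\min_jr_j)$.
\end{lemma}

\begin{proof}
Fix a test pair and a node $i$. Put $h:=\ln(1/r_i)$ and $a_\ell:=(\Lambda^\ell v)_i$. By Lemma~\ref{lem:fun}(ii) it suffices to show that $|\sum_\ell a_\ell f_\ell|\le4+64h$.

View matrices with $p$ rows as functions on the nodes, with nodewise products, norms and logarithms. Write $\av{g}:=\sum_jr_jg_j$. Reversibility says that $\Lambda$ is self-adjoint for this average. With $\rho^{(s)}:=\Lambda^se_i/r_i$ and $v^{(t)}:=\Lambda^tv$ we therefore have $a_{s+t}=\av{\rho^{(s)}v^{(t)}}$. Define the nonnegative functions
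\[
\Var g:=\Lambda|g|^2-|\Lambda g|^2,\qquad\Ent\rho:=\Lambda(\rho\ln\rho)-(\Lambda\rho)\ln(\Lambda\rho),
\]
and put $E_s:=\av{\Ent\rho^{(s)}}$. The sum of the $E_s$ telescopes. Since $\av{\rho^{(s)}\ln\rho^{(s)}}$ is nonnegative and equals $h$ at $s=0$, we have $\sum_sE_s\le h$.

\emph{Step 1: a covariance bound.} If the values of $g$ lie in a set of diameter $\Delta$, then
\begin{equation}\label{eq:cov}
\bigl|\av{\rho^{(s)}g}-\av{\rho^{(s+2)}g}\bigr|\le\Delta E_s+2\sqrt{E_s\av{\rho^{(s+1)}\Var g}}.
\end{equation}
To see this, write $\rho=\rho^{(s)}$. Let $\mathbb E_j$, and also a bar, denote the mean with respect to the $j$th row of $\Lambda$. The difference on the left equals $\sum_jr_j\mathbb E_j[(\rho-\bar\rho)(g-\bar g)]$. With $u:=\sqrt\rho-\sqrt{\bar\rho}$ we have $\rho-\bar\rho=u^2+2\sqrt{\bar\rho}\,u$. The inequality $(\sqrt x-1)^2\le x\ln x-x+1$ gives $\mathbb E_ju^2\le(\Ent\rho)_j$. Now apply Cauchy--Schwarz, first in $\mathbb E_j$ and then in $j$.

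\emph{Step 2: a telescoping inequality.} Put $W(s,t):=\av{\rho^{(s)}|v^{(t)}|^2}\in[0,1]$ and
\[
J(s,t):=\av{\rho^{(s+1)}\Var v^{(t)}}=W(s+2,t)-W(s+1,t+1).
\]
Taking $g=v^{(t)}$ in \eqref{eq:cov} gives
\begin{equation}\label{eq:incr}
|a_{s+t}-a_{s+t+2}|\le2E_s+2\sqrt{E_sJ(s,t)}.
\end{equation}
Next take $g=|v^{(t)}|^2$. The map $x\mapsto|x|^2$ is $2$-Lipschitz on the unit ball, so $\Var g\le4\Var v^{(t)}$. Hence
\[
W(s+2,t)-W(s,t)\le E_s+4\sqrt{E_sJ(s,t)}\le9E_s+\tfrac12J(s,t).
\]
Also $W(s,t+2)\le W(s+1,t+1)$ by Jensen's inequality. Therefore
\begin{equation}\label{eq:tel}
J(s,t)\le2\bigl(W(s,t)-W(s',t')\bigr)+18E_s
\end{equation}
for both $(s',t')=(s+1,t+1)$ and $(s',t')=(s,t+2)$.

\emph{Step 3: a random path.} Let $\alpha$ be uniform on $[1/2,1)$, and put $s_k:=\lfloor\alpha(k+1)\rfloor\le k$ and $t_k:=2k-s_k$. The path $(s_k,t_k)$ uses only the two moves in \eqref{eq:tel}, and $s_k$ takes each value at most twice. Thus $J_k:=\mathbb E\,J(s_k,t_k)$ satisfies $\sum_kJ_k\le2+36h$.

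The probability that $s_k=s$ is at most $2/(s+1)$, and it is zero unless $k\le2s$. So
\[
\mathbb E\,E_{s_k}\le w_k:=\sum_{s\ge k/2}\frac{2E_s}{s+1}.
\]
The sequence $w_k$ is nonincreasing, and $\sum_kw_k\le4h$. Averaging \eqref{eq:incr} gives
\[
|a_{2k}-a_{2k+2}|\le2w_k+2\sqrt{w_kJ_k}.
\]

\emph{Step 4: summation by parts.} The polynomial $\phi(z):=\sum_kf_{2k}z^k$ is bounded by one on the circle, because $2\phi(z^2)=f(z)+f(-z)$. The partial sums $b_k:=\sum_{l\le k}f_{2l}$ with $k<N$ are the first $N$ coefficients of $\phi(z)(1+z+\dots+z^{N-1})$. Parseval's identity gives $\sum_{k<N}|b_k|^2\le N$ for every $N$. As $w_k$ is nonincreasing, it follows that $\sum_kw_k|b_k|^2\le\sum_kw_k\le4h$. Since $a_\ell\to r^Tv$,
\begin{align*}
\Bigl|\sum_ka_{2k}f_{2k}\Bigr|
&=\Bigl|r^Tv\,\phi(1)+\sum_k(a_{2k}-a_{2k+2})b_k\Bigr|\\
&\le1+8h+2\sqrt{4h(2+36h)}\ \le\ 2+32h.
\end{align*}
The odd terms obey the same bound, with $\Lambda v$ in place of $v$.
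\end{proof}

\subsection{Balanced networks with large diagonal}

In this subsection $\Lambda$ is connected and balanced, and $\lambda_{jj}\ge\theta$ for all $j$, where $1/p\le\theta<1$. Put
\[
R(w):=(I-w\Lambda)^{-1}\quad(|w|\le1,\ w\ne1),\qquad K_\beta:=(1-\beta)R(\beta)\quad(0\le\beta<1).
\]
The matrix $K_\beta$ is stochastic, $K_0=I$, and $K_\beta\to\one\one^T/p$ as $\beta\to1$.

We use two standard path decompositions, valid for $|w|<1$. Splitting a path from $j$ to $l$ at its last visit to $j$ gives
\begin{equation}\label{eq:last}
R_{jl}(w)=R_{jj}(w)\,q_{jl}(w),
\end{equation}
where $q_{jl}$ is a power series with nonnegative coefficients. Consequently
\[
\nu_j(\beta):=\sum_lq_{jl}(\beta)=\frac1{(1-\beta)R_{jj}(\beta)}
\]
increases from $1$ to $p$ on $[0,1)$. Splitting a loop at its returns to $j$ gives $R_{jj}=1/(1-\varphi)$, where $\varphi$ is the generating function of the first return time. So, for fixed $j$,
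\begin{equation}\label{eq:log}
\ln R_{jj}(w)=\sum_{k\ge1}c_kw^k,\qquad c_k\ge0,\quad c_1=\lambda_{jj}\ge\theta.
\end{equation}
The relations $\nu_j\ge1$ and $\nu_j'\ge0$ become
\begin{equation}\label{eq:ck}
\sum_kc_k\beta^k\le\ln\frac1{1-\beta},\qquad\sum_kkc_k\beta^k\le\frac\beta{1-\beta}.
\end{equation}

Fix $\sigma\in(0,\pi/2]$. Put $\beta_0:=1/(1+\sigma)$ and $N_j:=\nu_j(\beta_0)\in[1,p]$. One may think of $N_j$ as the number of nodes that the chain explores from $j$ in time $1/\sigma$. For a continuous function $\zeta$ of $\omega\in[\sigma,2\sigma]$ with values in $\mathbb C^{p\times n}$, define
\[
[\zeta]_j:=\int_\sigma^{2\sigma}|\zeta_j(\omega)|\,d\omega,\qquad[\zeta]:=\max_j\,[\zeta]_j.
\]
Below, $z$ stands for $e^{\ii\omega}$. The following maximum principle involves only the node at which the maximum is attained.

\begin{lemma}\label{lem:max}
If $(I-z\Lambda)\zeta=g$ on $[\sigma,2\sigma]$ and $[\zeta]_j=[\zeta]$, then
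\[
[\zeta]\lesssim\frac{N_j}{\theta\sigma}\,[g].
\]
\end{lemma}

\begin{proof}
For $\beta\in(0,1)$ we have $\zeta=R(\beta z)\bigl((1-\beta)\zeta+\beta g\bigr)$. By \eqref{eq:last},
\begin{equation}\label{eq:sub}
\frac{R_{jj}(\beta)}{|R_{jj}(\beta z)|}\,|\zeta_j|\le\sum_l(K_\beta)_{jl}\Bigl(|\zeta_l|+\frac{|g_l|}{1-\beta}\Bigr).
\end{equation}
By \eqref{eq:log}, the ratio on the left is at least $1+\sum_kc_k\beta^k(1-\cos k\omega)$. Let
\[
T_0:=\Bigl\lfloor\frac\pi{2\sigma}\Bigr\rfloor\ge1,\qquad B:=\max_{1\le T\le T_0}\frac1T\sum_{k\le T}k^2c_k\ \ge\theta.
\]
Take a maximizing $T$ and $\beta=T/(T+1)$. For $k\le T$ we have $\beta^k\ge1/e$ and $k\omega\le\pi$, so $1-\cos k\omega\ge2k^2\sigma^2/\pi^2$. The ratio is thus at least $1+2\sigma^2TB/(e\pi^2)$ for all $\omega\in[\sigma,2\sigma]$. Integrate \eqref{eq:sub} and cancel $[\zeta]$ from both sides. Since $1/(1-\beta)\le2T$, this gives
\begin{equation}\label{eq:B}
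[\zeta]\lesssim\frac{[g]}{\sigma^2B}.
\end{equation}

To bound $B$ from below we estimate $\ln R_{jj}(\beta_0)=\sum_kc_k\beta_0^k$ in three ranges. Put $b:=\lceil B\rceil$ and $\beta_1:=b/(b+1)$. First, since $1-\beta_1^k\le k(1-\beta_1)\le ek(1-\beta_1)\beta_1^k$ for $k\le b$, \eqref{eq:ck} gives
\[
\sum_{k\le b}c_k\le\sum_kc_k\beta_1^k+e(1-\beta_1)\sum_kkc_k\beta_1^k\le\ln(b+1)+e.
\]
Second, by the definition of $B$, the $c_k$ with $2^lb<k\le\min\{2^{l+1}b,T_0\}$ sum to at most $2^{l+1}bB/(2^lb)^2\le2^{1-l}$. So $\sum_{b<k\le T_0}c_k\le4$. Third, by \eqref{eq:ck},
\[
\sum_{k>T_0}c_k\beta_0^k\le\frac1{(T_0+1)\sigma}<1.
\]
Altogether $R_{jj}(\beta_0)\lesssim b+1\lesssim B/\theta$. Hence $1/N_j\le\sigma R_{jj}(\beta_0)\lesssim\sigma B/\theta$, and \eqref{eq:B} gives the claim.
\end{proof}

\begin{lemma}\label{lem:band}
If $\|v\|\le1$, then $[R(z)v]\lesssim\chi:=(p/\theta)^{1/4}(\ln p)^{1/2}$.
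\end{lemma}

\begin{proof}
For $\eta\in[0,1]$ put $\phi^\eta:=R((1-\eta)z)v$. We must bound $[\phi^0]$. For $\eta>0$, Parseval's identity and Cauchy--Schwarz give
\begin{equation}\label{eq:pars}
\int_0^{2\pi}|\phi^\eta_l|^2d\omega\le\frac{2\pi}\eta\quad\text{for all } l,\qquad[\phi^\eta]\le\sqrt{2\pi\sigma/\eta}.
\end{equation}
Also $(I-z\Lambda)(\phi^0-\phi^\eta)=\eta z\Lambda\phi^\eta$. So, by Lemma~\ref{lem:max},
\begin{equation}\label{eq:small}
[\phi^0-\phi^\eta]\lesssim\frac{N_j}\theta\sqrt{\eta/\sigma}\qquad\text{if } j \text{ maximizes }[\phi^0-\phi^\eta]_j.
\end{equation}

This is useful when $N_j$ is small. For large $N_j$ we show that every node satisfies
\begin{equation}\label{eq:large}
[\phi^0]_j\lesssim\sqrt{p/N_j}\,\ln p.
\end{equation}
Let $\eta_1:=\sigma/(2p^4)$ and $\eta_2:=\sigma/2$. Then $[\phi^{\eta_2}]\lesssim1$ by \eqref{eq:pars}. Also $[\phi^0-\phi^{\eta_1}]\lesssim1$ by \eqref{eq:small}, because $N_l/\theta\le p^2$ for all $l$.

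Now let $\eta\in[\eta_1,\eta_2]$, $w:=(1-\eta)z$ and $K:=K_{\beta_0}=\sigma((1+\sigma)I-\Lambda)^{-1}$. The row $x^T:=e_j^TK$ satisfies
\[
\sigma x_j=(1+\sigma)|x|^2-x^T\Lambda x\ge\sigma|x|^2,
\]
so $|x|^2\le K_{jj}=1/N_j$. From $I=K+\sigma^{-1}K(I-\Lambda)$ and $(I-\Lambda)R(w)=I-(1-w)R(w)\Lambda$ we get
\[
e_j^TR(w)=\sigma^{-1}x^T+x^TR(w)\Bigl(I-\frac{1-w}\sigma\Lambda\Bigr).
\]
Here $|1-w|\le3\sigma$ and $|\Lambda|\le1$. Parseval's identity gives $\int_0^{2\pi}|x^TR(w)|^2d\omega\le2\pi|x|^2/\eta$, and hence
\[
\int_\sigma^{2\sigma}|e_j^TR(w)|^2d\omega\lesssim\frac1{\eta N_j}.
\]
We have $\partial_\eta\phi^\eta=-zR(w)\Lambda\phi^\eta$, and $\int_0^{2\pi}|\phi^\eta|_F^2\,d\omega\le2\pi p/\eta$ by \eqref{eq:pars}. Cauchy--Schwarz gives $[\partial_\eta\phi^\eta]_j\lesssim\sqrt{p/N_j}/\eta$. Integrating over $[\eta_1,\eta_2]$ proves \eqref{eq:large}.

Finally take $\eta=\sigma/(2\chi^2)$, which is less than one. Then $[\phi^\eta]\lesssim\chi$ by \eqref{eq:pars}. Let $j$ maximize $[\phi^0-\phi^\eta]_j$. If $N_j\le\theta\chi^2$, then \eqref{eq:small} gives $[\phi^0-\phi^\eta]\lesssim\chi$. Otherwise $\sqrt{p/N_j}\ln p\le\chi$, and \eqref{eq:large} gives
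\[
[\phi^0-\phi^\eta]\le[\phi^0]_j+[\phi^\eta]_j\lesssim\chi.
\]
In both cases $[\phi^0]\lesssim\chi$.
\end{proof}

Lemma~\ref{lem:band} bounds each dyadic band of frequencies, and there are infinitely many bands. The next proof shows that adding them costs only one logarithm, however small the weights are.

\begin{lemma}\label{lem:lazy}
Under the assumptions of this subsection, $\kappa(\Lambda)\lesssim(p/\theta)^{1/4}(\ln p)^{3/2}$.
\end{lemma}

\begin{proof}
Fix a test pair and put $x:=\sum_\ell\Lambda^\ell vf_\ell\in\Real^p$. Let $\Psi_\beta:=K_\beta(I-K_\beta)$. Integrating the derivative of $3K_\beta^2-2K_\beta^3$ gives
\begin{equation}\label{eq:repr}
x=\one r^Tx-6\int_0^1K_\beta'\,\Psi_\beta x\,d\beta.
\end{equation}
Here $|r^Tx|=|r^Tvf(1)|\le1$. By \eqref{eq:last}, $(K_\beta)_{il}=q_{il}(\beta)/\nu_i(\beta)$. Since each $q_{il}$ is nondecreasing,
\[
\int_0^1\sum_l|(K_\beta')_{il}|\,d\beta\le\int_0^1\frac{2\nu_i'}{\nu_i}\,d\beta=2\ln p.
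\]
Thus $\|x\|\le1+12\ln p\cdot\sup_\beta\|\Psi_\beta x\|$.

With $\delta:=(1-\beta)/\beta$ we have $\Psi_\beta=\psi(\Lambda)$, where $\psi(z)=\delta(1-z)/(\delta+1-z)^2$. Moreover,
\[
\Psi_\beta x=\frac1{2\pi}\int_{-\pi}^{\pi}R(z)v\,f(\bar z)\,\psi(\bar z)\,d\omega.
\]
Indeed, compare Fourier coefficients with $R(tz)$ in place of $R(z)$, and let $t\uparrow1$. Dominated convergence applies because $\psi(1)=0$.

On the unit circle $|\delta+1-z|\ge\max\{\delta,|1-z|\}$, so $|\psi(\bar z)|\lesssim\min\{|\omega|/\delta,\ \delta/|\omega|\}$. The maxima of $|\psi|$ on the bands $\pi2^{-l-1}\le|\omega|\le\pi2^{-l}$, $l\ge0$, therefore have a sum bounded by an absolute constant. Lemma~\ref{lem:band} applies to each band, negative frequencies being covered by conjugation. So $\|\Psi_\beta x\|\lesssim\chi$, and Lemma~\ref{lem:fun}(ii) completes the proof.
\end{proof}

\section{Overshoot under output feedback}\label{sec:main}

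We can now meet the second objective.

\begin{theorem}\label{thm:main}
Let $p\ge2$ and $\theta\in(0,1)$. All suprema below are over connected $\Lambda\in\Real^{p\times p}$.
\begin{enumerate}
\item[(a)] $\sup\kappa(\Lambda)=2p-1$, with or without the restriction $\min_j\lambda_{jj}\ge\theta$.
\item[(b)] Over balanced $\Lambda$, $\sup\kappa(\Lambda)=\sqrt p$.
\item[(c)] Over balanced $\Lambda$ with $\min_j\lambda_{jj}\ge\theta$,
\[
\frac\mu{12}\le\sup\kappa(\Lambda)\lesssim\mu\,(\ln p)^{3/2},\qquad\mu:=\min\{p^{1/2},\,(p/\theta)^{1/4}\}.
\]
\item[(d)] Over symmetric $\Lambda$, with or without the restriction $\min_j\lambda_{jj}\ge\theta$,
\[
\ln p\le\sup\kappa(\Lambda)\le4+64\ln p.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Upper bounds.} For (a), use Lemma~\ref{lem:factor} and \eqref{eq:primal}. For (b), take $X=D=I$ in \eqref{eq:dual}. Part (c) follows from (b) if $\theta<1/p$, and from Lemma~\ref{lem:lazy} otherwise. Part (d) follows from Lemma~\ref{lem:rev}.

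\emph{Lower bound in (a).} For $t\in(0,1)$ put $\gamma_j:=t^j$ for $j<p$, $\gamma_p:=0$, and $z_j:=1-\gamma_j$. Let
\[
f(z):=\prod_{s=1}^{p-1}\frac{\alpha_s-z}{1-\alpha_sz},\qquad\alpha_s:=1-t^{s+1/2}.
\]
Then $|f|\le1$ on the closed disc. As $t\to0$, the $s$th factor at $z_j$ tends to $1$ if $j\le s$ and to $-1$ if $j>s$. So $f(z_j)\to v_j:=(-1)^{j-1}$.

Let $\Lambda$ be the chain with $\lambda_{jj}=z_j$ and $\lambda_{j,j+1}=\gamma_j$. It is connected and its diagonal is at least $1-t$. The divided-difference formula for a function of a bidiagonal matrix gives
\[
f(\Lambda)_{1j}=\sum_{l\le j}f(z_l)\,\frac{\gamma_1\cdots\gamma_{j-1}}{\prod_{s\le j,\,s\ne l}(\gamma_s-\gamma_l)}.
\]
The fraction tends to $1$ for $l=j$, to $-1$ for $l=j-1$, and to $0$ for $l<j-1$. So the first row of $f(\Lambda)$ tends to $(1,-2,2,-2,\dots)$, and $(f(\Lambda)v)_1\to2p-1$. Apply Lemma~\ref{lem:fun}(i).

\emph{Lower bound in (d).} Keep $\gamma_j$, $f$ and $v$. Let $\Pi_j$ replace the first $j$ coordinates by their mean and fix the others, so that $\Pi_1=I$ and $\Pi_j\Pi_l=\Pi_{\max\{j,l\}}$. The matrix
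\[
\Lambda:=(1-t)I+\sum_{j<p}(\gamma_j-\gamma_{j+1})\Pi_{j+1}=\sum_{j<p}z_j(\Pi_j-\Pi_{j+1})+z_p\Pi_p
\]
is symmetric and connected, with diagonal at least $1-t$. The second expression is its spectral decomposition, so $f(\Lambda)\to I+2\sum_{j=2}^p(-1)^{j-1}\Pi_j$. Now $(\Pi_jv)_1$ is $1/j$ for odd $j$ and $0$ for even $j$. Hence $(f(\Lambda)v)_1$ tends to
\[
-1+2\sum_{j\le p,\ j\text{ odd}}\frac1j
=-1+\sum_{j\le p}\frac1j+\sum_{j\le p}\frac{(-1)^{j-1}}j
\ \ge\ -1+\Bigl(\ln p+\frac12\Bigr)+\frac12=\ln p.
\]

\emph{Lower bound in (b).} Let $S$ be the cyclic shift, with $S_{j,j+1}=1$ and indices modulo $p$. Consider the ring $\Lambda:=\theta I+(1-\theta)S$. For $Y:=\mathrm{diag}(0,p-1,p-2,\dots,1)$ we have $SYS^T-Y=pe_1e_1^T-I$. Fix $t\in(0,1)$. As $\theta\to0$,
\[
Z:=I+t(\Lambda Y\Lambda^T-Y)\ \to\ (1-t)I+tp\,e_1e_1^T,
\]
which is positive definite. So $(I,tY,Z)$ is admissible for small $\theta$, and \eqref{eq:primal} gives $\sup\kappa^2\ge1-t+tp$. Let $t\to1$.

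\emph{Lower bound in (c).} Use the same ring with the given $\theta$. Since $\kappa\ge1$, we may assume $\mu^2\ge8$. Let $N$ be the power of two with $\mu^2/16<N\le\mu^2/8$. Put
\[
\tau:=\Bigl\lfloor\frac p{N(1-\theta)}\Bigr\rfloor,\qquad d:=\tau(1-\theta)\in\Bigl[\frac p{2N},\frac pN\Bigr].
\]
The Rudin--Shapiro construction \cite{rudin} gives signs $\epsilon_j$ such that
\[
f(z):=(2N)^{-1/2}\sum_{j=0}^{N-1}\epsilon_jz^{j\tau}
\]
is bounded by one on the closed disc. The intervals $[jd-d/2,\,jd+d/2)$, $0\le j<N$, are disjoint modulo $p$. Put $v_{1+l}:=\epsilon_j$ for integers $l$ in the $j$th interval, and let the other entries of $v$ be zero.

Then $(\Lambda^{j\tau}v)_1$ is the expectation of $v_{1+l}$, where $l$ is binomial with mean $jd$ and variance $jd\theta\le p\theta$. By Chebyshev's inequality, $l$ misses the $j$th interval with probability at most $4p\theta/d^2\le16N^2\theta/p\le1/4$. Thus $\epsilon_j(\Lambda^{j\tau}v)_1\ge1/2$, and
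\[
(f(\Lambda)v)_1\ge\sqrt{N/8}\ge\mu/12.
\]
Lemma~\ref{lem:fun}(i) completes the proof.
\end{proof}

As $\Lambda$ runs over the connected matrices, $\Lambda_{1/2}$ runs over those whose diagonal exceeds $1/2$. Balance and symmetry are preserved in both directions. The second column of the table in the introduction therefore follows from Theorem~\ref{thm:main}, with $\theta=1/2$ for the upper bounds and $\theta=3/4$ for the lower bounds.

We do not know whether the logarithm in (c) can be removed, nor the best constant in (d). The lower bounds are not claimed for a system fixed in advance, or for other feedback laws. The upper bounds do pass to every system considered in \cite{tuna}.

\begin{corollary}\label{cor:general}
Let $A$ be neutrally stable, let $(C,A)$ be detectable, and let $L$ be given by \cite[Algorithm~1]{tuna}. There is a constant $c$, depending only on $A$, $C$ and $L$, such that for all $p$, all connected $\Lambda$ and all $\varepsilon\in(0,1]$ the solutions of \eqref{eq:sys} satisfy
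\begin{equation}\label{eq:general}
\max_i|x_i(k)|\le c\,\kappa(\Lambda_\varepsilon)\max_j|x_j(0)|\qquad\text{for all }k.
\end{equation}
\end{corollary}

\begin{proof}
Let $(\xi_i,\eta_i)$ be the coordinates of \eqref{eq:blocks}. Then $\eta_i(k)=A_s^k\eta_i(0)$. The $\xi_i$ obey \eqref{eq:core} on the network $\Lambda_\varepsilon$, with an added input of norm at most $2|MA_s^k|\max_j|\eta_j(0)|$. By superposition,
\[
\max_i|\xi_i(k)|\le\kappa(\Lambda_\varepsilon)\Bigl(\max_j|\xi_j(0)|+2\sum_{\ell\ge0}|MA_s^\ell|\,\max_j|\eta_j(0)|\Bigr).
\]
The series converges, and the change of coordinates does not depend on the network.
\end{proof}

The upper bounds also hold for the continuous-time array of \cite{tunact},
\begin{equation}\label{eq:ct}
\dot\xi_i=\Omega\xi_i+H^TH\sum_{j=1}^p\gamma_{ij}(\xi_j-\xi_i),\qquad\Omega^T=-\Omega.
\end{equation}

\begin{corollary}
Let $H$ be arbitrary, and let $\Gamma=[\gamma_{ij}]$ have nonnegative off-diagonal entries, zero row sums and a connected graph. Every solution of \eqref{eq:ct} with $\max_j|\xi_j(0)|\le1$ satisfies $|\xi_i(t)|\le2p-1$ for $t\ge0$. If $\one^T\Gamma=0$, then $|\xi_i(t)|\lesssim p^{1/4}(\ln p)^{3/2}$. If $\Gamma$ is symmetric, then $|\xi_i(t)|\le4+64\ln p$.
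\end{corollary}

\begin{proof}
For small $\varepsilon>0$, the matrix $\Lambda:=I+\varepsilon\Gamma$ is connected, with diagonal at least $1/2$. Let $X,D$ be optimal for the index $i$ in \eqref{eq:dual}. Then $\Gamma^TX+X\Gamma\preceq-\varepsilon\Gamma^TX\Gamma\preceq0$, so
\[
\frac d{dt}\tr(\Xi^TX\Xi)=\tr\bigl(H\Xi^T(\Gamma^TX+X\Gamma)\Xi H^T\bigr)\le0.
\]
Hence $|\xi_i(t)|^2\le\tr(\Xi(0)^TX\Xi(0))\le\tr D\le\kappa(\Lambda)^2$, and Theorem~\ref{thm:main} applies.
\end{proof}

\section{Dual problem}\label{sec:dual}

In the dual problem of \cite{tuna} the whole relative state is measured, but the input acts through $C^T$. The closed loop is
\begin{equation}\label{eq:sysdual}
x_i^+=A^Tx_i+\varepsilon C^TL^T\sum_{j=1}^p\lambda_{ij}(x_j-x_i).
\end{equation}
Its overshoot is governed by the same function of the network.

\begin{theorem}
Under the assumptions of Corollary~\ref{cor:general}, the solutions of \eqref{eq:sysdual} satisfy \eqref{eq:general}, with a constant depending only on $A$, $C$ and $L$. The worst-case overshoot of \eqref{eq:sysdual}, over all $A=Q$, $C=H$, $L=QH^T$ satisfying \textup{(B)}, is exactly $\kappa(\Lambda_\varepsilon)$.
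\end{theorem}

\begin{proof}
Transpose \eqref{eq:blocks}. In the resulting coordinates,
\[
\xi_i^+=Q^T\xi_i+\varepsilon H^THQ^T\sum_j\lambda_{ij}(\xi_j-\xi_i),\qquad
\eta_i^+=A_s^T\eta_i+\varepsilon M^T\sum_j\lambda_{ij}(\xi_j-\xi_i).
\]
The first equation is \eqref{eq:core} on the network $\Lambda_\varepsilon$, with $(Q^T,HQ^T)$ in place of $(Q,H)$. This substitution is an involution on the pairs satisfying (B), which proves the second assertion. The second equation is an exponentially stable system whose input has norm at most $2|M|\,\kappa(\Lambda_\varepsilon)\max_j|\xi_j(0)|$. This proves the first.
\end{proof}

\end{document}
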